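# Subsets Determine Learnability for the Information Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) objective $I(X;Z)-\beta I(Y;Z)$ prefers a nontrivial representation only when $\beta$ exceeds a threshold $\beta_0$. Wu, Fischer, Chuang and Tegmark (2019) bounded $\beta_0$ from above using one *conspicuous subset* of the inputs, but their bound can be too large by an arbitrary factor. We prove that subsets, when scored by entropy, control $\beta_0$ from both sides. For every joint distribution, the infimum of $H(1_\Omega)/I(1_\Omega;Y)$ over subsets $\Omega$ lies between $\beta_0$ and $12\beta_0$. A Cheeger-type inequality with the optimal exponent sharpens this near $\beta_0=1$. Partitions into $K$ subsets determine $\beta_0$ within a factor $1+O(1/K)$, and this rate is optimal even for binary labels. No constant depends on the alphabets, the class imbalance or the noise level.

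## 1 INTRODUCTION

In the Information Bottleneck method of Tishby et al. (2000), a representation $Z$ of $X$ is chosen to minimize
$$\mathrm{IB}_\beta(X,Y;Z)=I(X;Z)-\beta I(Y;Z)$$
over Markov chains $Z-X-Y$. A representation that ignores $X$ scores zero. Wu et al. (2019) call $(X,Y)$ *$\mathrm{IB}_\beta$-learnable* if some representation scores less. This happens exactly when $\beta$ exceeds a threshold $\beta_0\ge1$. Their key result (Theorem 5) is
$$\beta_0\le\beta_\chi:=\inf_{\Omega\subset\mathcal X}\frac{1/p(\Omega)-1}{\chi^2(P_{Y|\Omega}\|P_Y)}.\tag{1}$$
They interpret the minimizing subset as the cause of the onset of learning. However, (1) is only a sufficient condition. It leaves open whether a stochastic encoder can begin to learn long before any subset indicates that it should.

We settle this question with three results, stated in Section 4:

- One subset determines $\beta_0$ within a factor of 12. This gives a necessary condition for learnability to match the sufficient one.
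- Subsets also control the distance from $\beta_0$ to 1, with a quadratic loss that cannot be avoided.
- With $K$ subsets, the worst-case relative error is of order exactly $1/K$.

Section 5 draws consequences, and Section 6 shows where to look for the best subset.

### 1.1 A Motivating Example

Let $X$ be a binary feature with $P(X=1)=p$. Set $Y=1$ when $X=1$, and let $Y$ be a fair coin otherwise. Then $\beta_\chi=1+1/p$. Because $X$ is binary, the more general second-variation bound of Wu et al. has the same value. Scoring the subset $\{X=1\}$ by relative entropy instead gives
$$\beta_0\le\frac{\log(1/p)}{\log(2/(1+p))}.$$
For $p=2^{-20}$, learning is possible at $\beta=21$, whereas (1) asks for $\beta>10^6$. Theorem 1 below shows that the entropy score never makes an error of this kind.

## 2 RELATED WORK

The reciprocal of $\beta_0$ is the input-dependent contraction coefficient for relative entropy (Ahlswede and Gács, 1976; Anantharam et al., 2013; Polyanskiy and Wu, 2017). The second-variation method of Wu et al. (2019) gives $\beta_0\le\rho_m^{-2}\le\beta_\chi$, where $\rho_m$ is the maximal correlation. They also suggest the quantity $\beta_{\rm sub}$ defined below as a heuristic estimate, without a guarantee. Ngampruetikorn and Schwab (2021) explain why the second variation can miss the onset and derive an exact fixed-point equation for it. The unknown in that equation is an arbitrary distribution on $\mathcal X$.

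Necessary conditions for learnability are upper bounds on the contraction coefficient. Makur and Zheng (2015) compare it with $\rho_m^2$, losing a factor of order $1/\min_xp(x)$. Raginsky (2016) and Esposito and Mondelli (2024) give other upper bounds. We know of no earlier subset formula that matches the coefficient within a universal factor.

Several works reduce the problem to simpler tests. Ordentlich and Polyanskiy (2020) show that two input letters suffice when the input law is also optimized, whereas here it is fixed. Jadhav (2026) studies the one-sided bound given by singletons. Li and Zadik (2026) test entropy contraction using *randomized* binary labels. Hirche and Winter (2020) approximate the IB curve additively, with alphabets whose size depends on $|\mathcal Y|$. An additive approximation does not control the slope at the origin.

Comparisons between sets and functions are classical for quadratic forms. Examples are Cheeger's inequality (Lawler and Sokal, 1988), its log-Sobolev variants (Houdré, 2001), the converse mixing lemma of Bilu and Linial (2006), which loses a logarithm, and the link between small-set expansion and hypercontractive norms (Barak et al., 2012). We borrow the method of truncating at level sets (see Bakry et al., 1995) and the standard device of unbiased random rounding. The easy, large-entropy case of Theorem 1 is a variant of the comparison between relative entropy and the channel simulation divergence (Goc and Flamich, 2024). The main difficulty is the small-entropy case, where additive errors are unaffordable.

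## 3 IB-LEARNABILITY AND SUBSETS

Throughout, $X$ and $Y$ are dependent random variables on standard Borel spaces, and logarithms are natural. For $f=f(X)\ge0$, write
$$Tf=\mathbb E[f\mid Y],\qquad \operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef.$$
We use the known identity (Polyanskiy and Wu, 2017, Theorem 4)
$$\frac1{\beta_0}=\sup_{Z-X-Y}\frac{I(Y;Z)}{I(X;Z)}=\eta:=\sup_{0<\operatorname{Ent}f<\infty}\frac{\operatorname{Ent}Tf}{\operatorname{Ent}f}.\tag{2}$$

**Definition 1.** With $\Omega$ ranging over sets with $0<p(\Omega)<1$, let
$$\beta_{\rm sub}=\inf_\Omega\frac{\log(1/p(\Omega))}{\mathrm{KL}(P_{Y|\Omega}\|P_Y)},\qquad
\beta_{\rm bit}=\inf_\Omega\frac{H(1_\Omega)}{I(1_\Omega;Y)}.$$
Let $\beta_{[K]}$ be the infimum, over maps $\phi:\mathcal X\to\{1,\dots,K\}$, of the learnability threshold of $(\phi(X),Y)$.

Thus $\eta_K:=1/\beta_{[K]}$ is the supremum in (2) over functions with at most $K$ values. For an indicator,
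$$\operatorname{Ent}1_\Omega=p(\Omega)\log\frac1{p(\Omega)},\qquad \operatorname{Ent}T1_\Omega=p(\Omega)\,\mathrm{KL}(P_{Y|\Omega}\|P_Y).$$
Adding the corresponding terms for $\Omega^c$ gives $H(1_\Omega)$ and $I(1_\Omega;Y)$. Hence
$$\beta_0\le\beta_{[2]}\le\beta_{\rm sub}\le\beta_{\rm bit}.\tag{3}$$
Applying (1) to $(1_\Omega,Y)$ also gives $\beta_{[2]}\le\beta_\chi$.

## 4 TWO-SIDED CONDITIONS FOR IB-LEARNABILITY

Our first result reverses the whole chain (3).

**Theorem 1 (One subset).** *For every $(X,Y)$,*
$$\beta_0\le\beta_{\rm sub}\le\beta_{\rm bit}\le12\,\beta_0.$$
*In particular, $\beta>\beta_{\rm sub}$ is sufficient for $\mathrm{IB}_\beta$-learnability, and $\beta>\beta_{\rm bit}/12$ is necessary.*

The proof is in Appendix B. It splits a test function into a bounded part and two tails. The error from the tails is proportional to the *output* entropy, so it can be absorbed however weakly $Y$ depends on $X$.

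Since $\beta_0\ge1$, this necessary condition says nothing when $\beta_{\rm bit}\le12$. The next theorem, proved in Appendix C, covers that range.

**Theorem 2 (Entropic Cheeger inequality).** *Let $\gamma=1-1/\beta_{\rm bit}=\inf_\Omega H(1_\Omega\mid Y)/H(1_\Omega)$. Then*
$$\frac{\gamma^2}{384}\le1-\frac1{\beta_0}\le\gamma.$$

More subsets remove the constant factor.

**Theorem 3 ($K$ subsets).** *There is a universal constant $C$ such that, for every $(X,Y)$ and every $K\ge2$,*
$$\beta_0\le\beta_{[K]}\le\Big(1+\frac CK\Big)\beta_0.$$

The obstacle is that a nearly constant test function can vary on arbitrarily many scales. Appendix D overcomes this with a convex change of variable that raises the entropy of the tails, after which random rounding applies.

The last theorem, proved in Appendix E, shows how far these statements can be improved.

**Theorem 4 (Sharpness).**

*(a) Some pair with binary $Y$ has $\beta_{\rm bit}>2\beta_0$.*

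*(b) The exponent 2 in Theorem 2 cannot be lowered, whatever the constant.*

*(c) There is $c>0$ such that, for every $K\ge2$, some pair with finite $\mathcal X$ and binary $Y$ has $\beta_{[K]}\ge(1+c/K)\beta_0$.*

## 5 DISCUSSION

**Deterministic encoders.** The Deterministic Information Bottleneck (Strouse and Schwab, 2017) minimizes $H(Z)-\beta I(Y;Z)$. Its threshold is at least $\beta_0$, because $H(Z)\ge I(X;Z)$, and at most $\beta_{\rm bit}$. The two methods therefore begin to learn within a factor of 12 of each other.

**The information plane.** The initial slope of the IB frontier is $1/\beta_0$. By Theorem 3, a partition of the inputs into $O(1/\varepsilon)$ cells retains a fraction $1-\varepsilon$ of that slope, for any number of classes.

**When learning starts immediately.** Wu et al. show that deterministic class labels give $\beta_0=1$. Theorem 2 gives the exact criterion on general spaces: $\beta_0=1$ if and only if $H(1_\Omega\mid Y)/H(1_\Omega)$ can be made arbitrarily small.

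## 6 ESTIMATING THE THRESHOLD

The search for a subset can be restricted by the convexity argument used for optimal partitions (Burshtein et al., 1992).

**Proposition 5.** *For finite alphabets, $\beta_{\rm sub}$ is attained by a set of the form $\{x:\sum_yc_y\,p(y|x)>0\}$.*

The proof is in Appendix F. For binary labels, it suffices to sort the $n$ inputs by $p(y=1|x)$ and score all prefixes and suffixes. This is the sorting heuristic of Wu et al. with a different score. It takes $O(n\log n)$ operations and certifies $\beta_0\in[\beta_{\rm sub}/12,\beta_{\rm sub}]$ for the supplied distribution.

## 7 CONCLUSION

Subsets determine the onset of IB learning for every joint distribution. One subset locates it within a constant factor, and $K$ subsets locate it with worst-case relative error $\Theta(1/K)$. We have not found the best constant in Theorem 1, which lies in $(2,12]$. We have also not addressed the statistical error of estimating $p(y|x)$.

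# Appendix

Appendix A collects notation and two lemmas. Appendices B–E prove Theorems 1–4, and Appendix F proves Proposition 5.

## A Preliminaries: level sets and clipping

Put $\kappa=1/\beta_{\rm bit}$ and $\psi(x)=x\log x-x+1$, and let $H(q)$ denote binary entropy. We use the elementary facts
$$\frac{(x-1)^2}{1+\max(x,1)}\le\psi(x)\le\frac{(x-1)^2}{1+\min(x,1)},\qquad\psi(x)\ge(\sqrt x-1)^2,\tag{4}$$
$$\psi(e^u)=u^2\int_0^1ve^{uv}\,dv,\tag{5}$$
$$q(1-q)\log\frac eq\le H(q)\le q\log\frac eq\le2q\log r+r^{-2}\quad(r>0).\tag{6}$$
The functional $\operatorname{Ent}$ is convex and positively homogeneous, and $\operatorname{Ent}u\le\mathbb E\psi(u)$.

In (2) it suffices to take $f$ positive, of mean one, and with finitely many values. To see this, condition $f$ on increasing finite partitions and mix it with the constant 1. Neither operation increases $\operatorname{Ent}f$, and $\operatorname{Ent}Tf$ is lower semicontinuous in $L^1$. Fix such a nonconstant $f$ and write
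$$g=Tf,\qquad D=\mathbb E\psi(f),\qquad G=\mathbb E\psi(g)\le\eta D\le D.$$
Let $\Omega_t=\{f>t\}$ for $t>1$ and $\Omega_t=\{f\le t\}$ for $0<t<1$. Put
$$q_t=p(\Omega_t),\qquad\ell_t=\log(e/q_t),\qquad r_t=\psi(t)/D.$$
Levels with $q_t=0$ are omitted from integrals. We have $D=\int q_t|\log t|\,dt$, and $|\log t|\,dt=D\,|dr_t|$ on each side of 1.

Let $L(x,m)=x\log m-m+1=\psi(m)+(x-m)\log m$, so that $\mathbb EL(f,g)=G$. For bounded $u(X)\ge0$ and $v(Y)$ with bounded logarithm, the variational formula for entropy and $\log\mathbb Ev\le\mathbb Ev-1$ give
$$\mathbb E[u\log v]\le\operatorname{Ent}Tu+\mathbb Eu\,(\mathbb Ev-1).$$
Equivalently,
$$\mathbb EL(u,v)\le\operatorname{Ent}Tu+(\mathbb Eu-1)(\mathbb Ev-1).\tag{7}$$

For $t\ne1$, define $\theta_t(m)=\min\{\operatorname{sign}(t-1)\log m,\ |\log t|\}$.

**Lemma 6.** *If $p(\Omega)=q$ and $z>0$, then*
$$\mathbb E[1_\Omega\,\theta_t(g)]\le\frac{q|\log t|}{z}\Big[\kappa\log\frac eq+(e^z-1)\frac G{\psi(t)}\Big].$$

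*Proof.* Put $\nu=z/\log t$. Let $\tilde g=\min(g,t)$ if $t>1$, and $\tilde g=\max(g,t)$ if $t<1$. Apply (7) to $u=1_\Omega$ and $v=\tilde g^{\,\nu}=\exp(z\theta_t(g)/|\log t|)$. Since $\operatorname{Ent}T1_\Omega\le\kappa H(q)\le\kappa q\log(e/q)$, it remains to show that $\mathbb Ev-1\le(e^z-1)G/\psi(t)$.

Let $\varphi(x)=x^\nu-1-\nu(x-1)$. As $\nu(\mathbb E\tilde g-1)\le0$, we have $\mathbb Ev-1\le\mathbb E\varphi(\tilde g)$. If $0<\nu\le1$, then $\varphi\le0$ and we are done.

Otherwise, $\varphi''/\psi''=\nu(\nu-1)x^{\nu-1}$ is increasing for $\nu>1$ and decreasing for $\nu<0$. Both $\varphi$ and $\psi$ vanish with their derivatives at 1. By the monotone form of l'Hôpital's rule, $\varphi/\psi$ is monotone in the same direction. Hence $\varphi(\tilde g)\le\psi(\tilde g)\varphi(t)/\psi(t)$. Finally, $\psi(\tilde g)\le\psi(g)$ and $0\le\varphi(t)\le e^z-1$. ∎

Now take $0<a<1<b$ with $\psi(a)=\psi(b)$, and let $\bar x$ be the point of $[a,b]$ nearest to $x$. Define $\mu\in[0,1]$ and $\Lambda$ by
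$$\mu D=D-\mathbb E\psi(\bar f)=\int_{t\notin[a,b]}q_t|\log t|\,dt,\qquad\Lambda(x,m)=L(x,m)-L(\bar x,\bar m).$$

**Lemma 7.** *We have $|\mathbb E\bar f-1|\le\mu D/\log b$, and*
$$G\le\operatorname{Ent}T\bar f+\frac{\mu DG}{\log^2b}+\mathbb E\Lambda(f,g),\tag{8}$$
$$\mathbb E\Lambda(f,g)\le\int_{t\notin[a,b]}\mathbb E[1_{\Omega_t}\theta_t(g)]\,dt.\tag{9}$$

*Proof.* By (5), $|\log a|\ge\log b$, so $|x-\bar x|\log b\le\psi(x)-\psi(\bar x)$. This gives the first claim and $|\mathbb E\bar g-1|\le G/\log b$. Applying (7) to $(\bar f,\bar g)$ gives (8).

For (9), we show that $\Lambda(x,m)$ is at most the integral of $\theta_t(m)$ over $t$ between $\bar x$ and $x$. The function $L(x,\cdot)$ is concave with its maximum at $x$, so $\Lambda\le0$ for $x\in[a,b]$. Let $x>b$.

- If $m\le b$, then $\Lambda(x,m)=\Lambda(b,m)+(x-b)\log m\le\int_b^x\theta_t(m)\,dt$.
- If $m>b$, then $\Lambda(x,m)\le L(x,\min(m,x))-\psi(b)=\int_b^x\theta_t(m)\,dt$.

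The case $x<a$ is the same with the order reversed. ∎

## B Proof of Theorem 1

By (3), it suffices to show that $G\le12\kappa D$. If $u\ge0$ has decreasing rearrangement $u^*$ on $(0,1)$, then
$$\int_0^\infty H(P(u>t))\,dt=\int_0^1u^*(p)H'(p)\,dp.\tag{10}$$
For uniform $p$, the variable $H'(p)=\log\frac{1-p}p$ is standard logistic. It has mean 0, variance $\pi^2/3$ and moment generating function $\pi\lambda/\sin\pi\lambda$.

**Large entropy.** Suppose $D\ge1/20$. Write $f=\int1_{f>t}\,dt$. Convexity, (10) and the variational formula with $\lambda=1/6$ give
$$G\le\kappa\int H(q_t)\,dt\le6\kappa\big(D+\log(\pi/3)\big)\le12\kappa D,$$
because $\log(\pi/3)<1/20$.

**Small entropy.** Suppose $D<1/20$, and choose $\psi(a)=\psi(b)=4D$. Then $a>0.43$ and $b<1.7$. By (5), $\psi(b)/\log^2b$ increases with $b$, so
$$\frac D{\log^2b}\le\frac{\psi(1.7)}{4\log^21.7}<0.18.$$
Lemma 7 then gives $\mathbb E\bar f>0.9$.

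*The bounded part.* Pinsker's inequality gives $\operatorname{Var}T1_{f>t}\le\kappa H(q_t)/2$. Write $\bar f=a+\int_a^b1_{f>t}\,dt$. Using Cauchy–Schwarz twice, together with (10),
$$\operatorname{Var}T\bar f\le\frac{\kappa(b-a)}2\int_a^bH(q_t)\,dt\le\frac{\kappa(b-a)}2\cdot\frac\pi{\sqrt3}\sqrt{\operatorname{Var}\bar f}.$$
From (4) we obtain
$$b-a\le2(\sqrt{2.7}+\sqrt2)\sqrt D,\qquad\operatorname{Var}\bar f\le2.7(1-\mu)D,\qquad\operatorname{Ent}T\bar f\le\frac{\operatorname{Var}T\bar f}{\mathbb E\bar f+a}.$$
Since $\mathbb E\bar f+a>1.33$, these yield $\operatorname{Ent}T\bar f\le6.9\,\kappa D\sqrt{1-\mu}$.

*The tails.* Here $r=r_t\ge4$. Lemma 6 with $z=\frac23\log r$, followed by (6), bounds the integrand in (9) by
$$|\log t|\Big[3\kappa q_t+\frac{3\kappa}{2r^2\log r}+\frac{q_tG}D\cdot\frac{r^{2/3}-1}{\frac23r\log r}\Big].$$
The last fraction equals $\int_0^1r^{2s/3-1}ds$, so it decreases in $r$. It is below $0.42$ at $r=4$. The middle term, integrated over both tails, contributes at most $3\kappa D/(4\log4)<0.55\,\kappa D$. Therefore
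$$\mathbb E\Lambda(f,g)\le(3\mu+0.55)\kappa D+0.42\,\mu G.$$

Substituting into (8),
$$(1-0.6\mu)G\le\big(6.9\sqrt{1-\mu}+3\mu+0.55\big)\kappa D.$$
By the AM–GM inequality, $6.9\sqrt{1-\mu}\le10.2(1-\mu)+1.17$. The bracket is thus at most $11.92-7.2\mu<12(1-0.6\mu)$. ∎

## C Proof of Theorem 2

The upper bound follows from (3). For the lower bound, assume $\gamma>0$ and put $\lambda=48/\gamma\ge48$ and $w_t=|\log t|/\ell_t$.

Predict the event $\{f>t\}$ from $Y$ with log-odds $\lambda\log(g/t)/w_t$, and let $y_t$ be the absolute value of these log-odds. Conditional entropy is at most the expected log-loss, so
$$\gamma H(q_t)\le\mathbb E\big[e^{-y_t}+y_t\,1\{t\text{ lies between }f\text{ and }g\}\big].$$
Multiply by $w_t$ and integrate. Since $\int_g^f\log(t/g)\,dt=\psi(f)-L(f,g)$, we get
$$\gamma\int w_tH(q_t)\,dt\le\lambda(D-G)+\mathbb ES(g),\qquad S(m):=\int w_te^{-\lambda|\log(m/t)|/w_t}dt.\tag{11}$$

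**The left side.** By (6), the integral is at least $D-\int q_t^2|\log t|\,dt$. Put $\delta=\mathbb E(f-1)_+=\mathbb E(1-f)_+$, so that $2\delta^2\le D$ by Pinsker's inequality. For an independent copy $f'$ of $f$, (4) gives
$$\int_1^\infty q_t^2\log t\,dt=\mathbb E\psi\big(\max(1,\min(f,f'))\big)\le\tfrac12\mathbb E[(f-1)_+(f'-1)_+]=\tfrac12\delta^2.$$
In the same way, the integral over $(0,1)$ is at most $\delta^2$. Hence $\int w_tH(q_t)\,dt\ge D/4$.

**The right side.** Write $t=e^u$ and $m=e^s$. Where $|u-s|\ge|u|/6$, the integrand of $S(m)$ is at most
$$|\log t|\,e^{-\lambda\ell_t/6}\le e^{-\lambda/6}q_t|\log t|.$$
This region contributes at most $e^{-\lambda/6}D\le0.02D/\lambda$.

Elsewhere, $u$ and $s$ have the same sign and $\frac67|s|<|u|<\frac65|s|$. Note that the integrand increases with $w_t$.

- If $s<0$, then $w_t\le w:=\frac65|s|$ and $e^u\le e^{2s/3}$. The contribution is at most $2w^2e^{2s/3}/\lambda$. Jensen's inequality in (5) gives $\psi(m)\ge\frac12s^2e^{2s/3}$, so this is at most $5.76\,\psi(m)/\lambda$.
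- If $s>0$, Markov's inequality $q_t\le1/t$ gives $w_t\le u/(1+u)\le w:=\frac65s/(1+s)$. The contribution is at most
$$mw\int_{\mathbb R}e^{v-\lambda|v|/w}dv=\frac{2mw^2}{\lambda(1-w^2/\lambda^2)}\le\frac{5.8\,\psi(m)}\lambda.$$
Here we used $\psi(m)/m=s-1+e^{-s}\ge s^2/(2(1+s)^2)$, which follows by comparing derivatives.

Thus $\mathbb ES(g)\le6D/\lambda=\gamma D/8$. Now (11) gives $D-G\ge\gamma D/(8\lambda)=\gamma^2D/384$. ∎

## D Proof of Theorem 3

Let $W$ be an integer exceeding a large absolute constant. All implied constants in this section are absolute.

**Lemma 8 (Rounding).** *There is $K=O(W^2)$ with the following property. Let $u(X)\ge0$ take finitely many values, and let $d>0$ satisfy $\min(\psi(u),1)\le e^{3W}d$ everywhere. Then*
$$\operatorname{Ent}Tu\le\eta_K\big[\mathbb E\psi(u)+O(W^{-2})(\mathbb E\psi(u)+d)\big].$$

*Proof.* We construct a random function $\sigma\ge0$, each realization of which takes $O(W^2)$ values. On the range of $u$ it will satisfy
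$$\mathbb E_\sigma\sigma(x)=x,\qquad\mathbb E_\sigma\psi(\sigma(x))-\psi(x)=O(W^{-2})(\psi(x)+d).$$
The lemma then follows from $\operatorname{Ent}Tu\le\mathbb E_\sigma\operatorname{Ent}T\sigma(u)\le\eta_K\mathbb E_\sigma\mathbb E\psi(\sigma(u))$.

Unbiased rounding of $x\in[x_0,x_1]$ to the endpoints raises the mean of $\psi$ by at most
$$(x_1-x)(x-x_0)/x\le(\sqrt{x_1}-\sqrt{x_0})^2,$$
by (4). Call this increase the cost. Put $M=e^{W^2}$ and treat three ranges separately.

- For $x\le4$, use the grid $\sqrt{x_j}=1\pm\sqrt d\,((1+1/W)^j-1)$, $0\le j\le4W^2$, clipped to $[0,2]$. It covers the required values because $(\sqrt x-1)^2\le\min(\psi(x),1)$. The cost is at most $(|\sqrt x-1|+\sqrt d)^2/W^2\le2(\psi(x)+d)/W^2$.
- For $4<x\le M$, use the grid $\log x_j=(j/W)^2$, $0\le j\le W^2$. The gap in $\log x$ is at most $3\sqrt{\log x}/W\le3$, so the cost is $O(x\log x/W^2)$.
- For $M^i<x\le M^{i+1}$ with $i\ge1$, first round to adjacent integer powers of $e$, at cost at most $x$. Then multiply by $2^i1\{I=i\}$, where $I$ is a single independent index with $P(I=i)=2^{-i}$. This adds $ix\log2$ to the cost, for a total of at most $2x\log x/W^2$. Only one block survives, so at most $W^2+2$ values are used.

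Since $x\log x=O(\psi(x))$ for $x>4$, the construction is complete. ∎

We now prove that
$$G\le\eta_KD+O(W^{-2})\,\eta D.\tag{12}$$
Taking the supremum over $f$ then proves Theorem 3 for all large $K$. Theorem 1 and (3) cover the remaining $K\ge2$.

If $D\ge e^{-3W}$, then (12) follows from Lemma 8 with $u=f$ and $d=D$. Assume from now on that $D<e^{-3W}$.

**Step 1: a convex change of variable.** Define $F(x)\ge1$ by $\psi(F(x))=\psi(x)/D$. Then $F(x)\ge x$. For $x\ne1$,
$$F'\log F=\frac{\log x}D,\qquad F''\log F=\frac1{Dx}\Big(1-\frac{\tau(F)}{\tau(x)}\Big),$$
where $\tau(x)=\psi(x)/(x\log^2x)=\int_0^1vx^{v-1}dv$ is decreasing. So $F$ is convex on each side of its minimum at 1, and hence convex. Its tangent inequality at $m\ne1$ gives
$$L(x,m)\le D\,L(F(x),F(m)).\tag{13}$$

**Step 2: choosing where to clip.** Put $\omega(\zeta)=\zeta^2$ for $\zeta\le1$ and $\omega(\zeta)=1+\log\zeta$ for $\zeta>1$. Since $\int_0^\infty\omega(\zeta)\zeta^{-2}d\zeta=3$, averaging over $\log R\in[W,2W]$ yields an $R\in[e^W,e^{2W}]$ such that
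$$RD\,\mathbb E\,\omega(\zeta(g))\le3G/W,\qquad\text{where }\zeta(m):=\psi(m)/(RD).\tag{14}$$
Choose $\psi(a)=\psi(b)=RD\le e^{-W}$, and put $N=F(a)=F(b)$. Then $\psi(N)=R$, so $\log N\ge W/2$ and $N=O(R/W)$.

Let $h(x)=(F(x)-N)_+$. Convexity of $\psi$ and of $F$ gives
$$D\psi(1+h(x))\le\psi(x)-\psi(\bar x),\qquad|x-\bar x|\,|\log\bar x|\le Dh(x)\log N\le\psi(x).\tag{15}$$
Define $\Gamma(m)=F(m)$ if $\zeta(m)>1$, and $\Gamma(m)=1+N\zeta(m)^2$ otherwise. Since $\psi(y)/y$ increases for $y\ge1$, we have $\Gamma\le N\zeta$ when $\zeta>1$. In all cases, $0\le\Gamma-1\le N\zeta$.

Finally, put $\zeta_0=N^{-1/8}$ and choose $a_0<1<b_0$ with $\zeta(a_0)=\zeta(b_0)=\zeta_0$. For $c\in\{a,b\}$,
$$\frac{\log m}{\log c}\le\zeta(m)^{1/3}\quad(m\text{ between }1\text{ and }c),\qquad\zeta^{1/3}\log N\le\log(N\zeta^2)\quad(\zeta_0\le\zeta\le1).\tag{16}$$
The first inequality holds because, by (5), $\psi(e^u)/|u|^3$ decreases in $|u|\le1$ on each side of 0. The second holds at both endpoints, and extends between them by convexity in $\log\zeta$.

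**Step 3: a pointwise inequality.** Put
$$V(x,m)=(x-b)_+\theta_{b_0}(m)+(a-x)_+\theta_{a_0}(m).$$
We claim that
$$\Lambda(x,m)\le D\big[L(1+h(x),\Gamma(m))+N\omega(\zeta(m))\big]+V(x,m).\tag{17}$$
The bracket equals $h\log\Gamma+A(m)$, where $h\log\Gamma\ge0$ and $A=L(1,\Gamma)+N\omega(\zeta)$. If $\zeta\le1$, then $A=\log\Gamma\ge0$. If $\zeta>1$, then $\Gamma\le N\zeta$ gives $A\ge L(N,\Gamma)-\psi(N)$. There are three cases.

1. Suppose $x\ge b$ and $m>b$, or $x\le a$ and $m<a$. Then $V\ge0$, and the bracket is at least $L(F(x),F(m))-\psi(N)$. Since $\Lambda=L(x,m)-D\psi(N)$, (13) gives (17).
2. Suppose $x\in[a,b]$, so that the claim reads $\Lambda\le DA(m)$. If $m\in[a,b]$, then $\Lambda=0$. Otherwise $\Lambda(\cdot,m)$ is affine on $[a,b]$ and largest at $\bar m$, where case 1 applies.
3. Suppose $x>b$ and $m\le b$. Then $\Lambda(x,m)=\Lambda(b,m)+(x-b)\log m$, and case 2 bounds the first term by $DA(m)$. If $m\le b_0$, the second term equals $V$. If $m>b_0$, then $V\ge0$, and (15) and (16) give
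$$(x-b)\log m\le\zeta^{1/3}Dh\log N\le Dh\log\Gamma.$$
The case $x<a$, $m\ge a$ is the same with $a_0$ in place of $b_0$.

**Step 4: the errors.** Combining (8), (17) and (7),
$$G\le\operatorname{Ent}T\bar f+D\operatorname{Ent}T(1+h(f))+E_1+E_2+E_3+E_4,\tag{18}$$
where
$$E_1=\frac{DG}{\log^2b},\quad E_2=D\,\mathbb Eh(f)\,(\mathbb E\Gamma(g)-1),\quad E_3=DN\,\mathbb E\omega(\zeta(g)),\quad E_4=\mathbb EV(f,g).$$

Since $\log^2b$ is of order $RD$, we have $E_1=O(G/R)$. By (15), $\mathbb Eh(f)\le1/\log N$, so $E_2\le NG/(R\log N)=O(G/W^2)$. By (14), $E_3\le3NG/(RW)=O(G/W^2)$.

For $E_4$, let $(c,c_0)$ be $(a,a_0)$ or $(b,b_0)$, and integrate over the levels $t$ beyond $c$. Lemma 6 with $z=1$, and (16), bound the contribution of that tail by
$$\int\mathbb E[1_{\Omega_t}\theta_{c_0}(g)]\,dt\le\zeta_0^{1/3}|\log c|\int q_t\Big[\kappa\ell_t+\frac{2G}{\zeta_0RD}\Big]dt.$$
We have $|\log c|\int q_t\,dt\le D$. By (5), the derivative of $\log r_t$ with respect to $|\log t|$ is at most
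$$1+\frac2{|\log t|}\le\frac{\log R}{|\log c|}.$$
Since $r_c=R$, it follows that $|\log c|\log r_t\le|\log t|\log R$. Then (6) gives $|\log c|\int q_t\ell_t\,dt\le(2\log R+1)D$. Adding the two tails,
$$E_4\le2\zeta_0^{1/3}(4W+1)\kappa D+4\zeta_0^{-2/3}G/R.$$
Both coefficients are exponentially small in $W$.

As $\kappa\le\eta$ and $G\le\eta D$, the four errors total at most $O(W^{-2})\eta D$. Apply Lemma 8 to $\bar f$ with $d=D$, and to $1+h(f)$ with $d=1$. By (15),
$$\mathbb E\psi(\bar f)+D\,\mathbb E\psi(1+h(f))\le D,$$
so (18) gives (12). ∎

## E Proof of Theorem 4

**(a)** Let $v(p)=p(1-p)$ and $J=\sqrt{2vH}$. This function is concave and symmetric about $1/2$. Let $J_n$ be its linear interpolant on $2^n$ equal intervals. Take $X$ uniform on $(0,1)$ and $Y=\pm1$ with $\mathbb E[Y\mid X]=\varepsilon J_n'(X)$.

Concavity and symmetry give $|\int_\Omega J_n'|\le J(p)$ whenever $p(\Omega)=p$. So, for fixed $n$ and uniformly in $\Omega$ as $\varepsilon\to0$,
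$$I(1_\Omega;Y)=(1+o(1))\frac{\varepsilon^2(\int_\Omega J_n')^2}{2v(p)}\le(1+o(1))\,\varepsilon^2H(p).$$
On the other hand, $\eta\ge\rho_m^2=\varepsilon^2\int J_n'^2$. As $n\to\infty$, the last integral tends to
$$\int_0^1\frac{(v'H+vH')^2}{2vH}>\int_0^12v'H'=4\int_0^1H=2.$$
The inequality is strict because $H/v$ is not constant. Take $n$ large and then $\varepsilon$ small.

**(b)** Let $X$ be uniform on $\mathbb Z/n\mathbb Z$, and let $Y$ be $X$ plus an independent fair bit. Then $1-\eta\le1-\rho_m^2=\sin^2(\pi/n)$. For every nontrivial $\Omega$, at least two values of $Y$ give $\Omega$ posterior probability $1/2$. Hence $\gamma\ge2/n$, and letting $n\to\infty$ excludes every exponent below 2.

**(c)** Put $n=\lceil e^{19}\rceil K$ and $B=\{2n+1,\dots,3n\}$. Let $X$ have law $P$ on $\{0\}\cup B$, with $P(j)=e^{-j}/n$ for $j\in B$. Put $u(0)=e^{-n}$ and $u(j)=j$ on $B$, and let $P(Y=1\mid X)=\varepsilon u(X)$.

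For an input law $Q$, write $z=\mathbb E_Qu$ and $z_0=\mathbb E_Pu\in[e^{-n},2e^{-n}]$. As $\varepsilon\to0$, the output divergence is $(1+o(1))\,\varepsilon z_0\psi(z/z_0)$, uniformly in $Q$ by (4). It therefore suffices to study
$$\mathcal R(Q)=\frac{z_0\psi(z/z_0)}{\mathrm{KL}(Q\|P)}.$$
If $Q$ is uniform on $B$, then $\mathrm{KL}(Q\|P)=z\ge2n$, so $\mathcal R(Q)\ge n+\log n-1$.

Now let $dQ/dP$ take at most $K$ values, and write $Q(B)=w=e^{-y}$.

Suppose first that $y\ge3n/2$. Put $\Delta=\sum_{j\in B}|Q(j)-P(j)|$, so that $|z-z_0|\le3n\Delta$. By (4) and Cauchy–Schwarz, $\mathrm{KL}(Q\|P)\ge\Delta^2/(w+2P(B))$. Hence $\mathcal R(Q)\le27n^2e^{-n/2}<1$.

Suppose next that $y<3n/2$, and put $s=\mathbb E_Q[X\mid B]\in[2n,3n]$. Then $0\le z-z_0\le sw$. Since $\psi(x)\le(x-1)\log x$,
$$z_0\psi(z/z_0)\le sw\,[(n-y)_++\log4n].$$
On each level set of $dQ/dP$ in $B$, the conditional law is proportional to $e^{-j}$. Its entropy is at most $-\log(1-e^{-1})+\sum_{i\ge1}ie^{-i}<2$. So $Q(\cdot\mid B)$ has entropy at most $\log K+2$. The letter 0 contributes at least $-w$ to the divergence, and therefore
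$$\mathrm{KL}(Q\|P)\ge w\,[s-y+\log(n/K)-3]\ge w(s-y+16).$$
Combining the two bounds,
$$\mathcal R(Q)\le\frac{s\,[(n-y)_++\log4n]}{s-y+16}.$$
For $y\ge n$, this is at most $4\log4n$. For $0\le y\le n$, it decreases in $y$, and so is at most
$$\frac{n+\log4n}{1+16/(3n)}\le n+\log n-3.$$
Comparing with the uniform law on $B$, we get $\eta/\eta_K\ge1+1/n$ for small $\varepsilon$. ∎

## F Proof of Proposition 5

Associate to $\Omega$ the vector $v_y=P(X\in\Omega,Y=y)$, and put $p=\sum_yv_y$. The function
$$\Phi(v)=\sum_yv_y\log\frac{v_y}{p\,P_Y(y)}+\frac{p\log p}{\beta_{\rm sub}}$$
is convex. It is nonpositive at the vector of every subset and zero at that of an optimal subset.

Write an optimal vector as a convex combination of vertices of the polytope spanned by all subset vectors. Every vertex with positive weight has $\Phi=0$. These vertices cannot all come from $\emptyset$ and $\mathcal X$, since the optimal subset is not independent of $Y$. So some nontrivial vertex is optimal. That vertex maximizes a generic linear form $\sum_yc_yv_y$, whose maximizing subset is $\{x:\sum_yc_y\,p(y|x)>0\}$. ∎
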